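# Tight approximation ratios for the convex relaxation of influent allocation in bioprocesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case error of the convex relaxation of bioprocesses due to Taylor, Rapaport, and Dochain. The flows are fixed, only the influent is constrained, and the goal is to maximize a nonnegative linear measure of conversion, such as pollutant removal or biogas. For acyclic pathways in which each reaction turns one substrate into one product, we give a formula for the worst ratio between the relaxed and true optima over all networks, horizons, and concave kinetics. Achieving any better ratio is NP-hard, even in steady state with Monod kinetics. For an arbitrary reaction scheme that does not create mass, the worst ratio is again the hardness threshold, provided that piecewise linear kinetics depending on a non-reacting species are allowed. The ratio is 65/56 for a nitrogen removal model of three Paris plants, and infinite for two biomasses competing under Contois growth.

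## 1. Introduction

We consider the allocation of influent over a network of biochemical reactors. The problem is nonconvex because each reaction rate must equal a concave function of the concentrations. Taylor, Rapaport, and Dochain [1], building on [2], replace these equalities with inequalities. For Contois kinetics, and for Monod kinetics with constant biomass, the result is a second-order cone program (SOCP). They give sufficient conditions for exactness, observe that accuracy is hard to guarantee otherwise, and propose convex underestimators and local search as remedies. Here we determine how inaccurate the relaxation can be, and show that efficient remedies cannot improve its worst case unless P = NP.

The relaxation has since been used in the predictive control of sewer networks [3, 4], and linear underestimators appear in [2, 4]. We know of no bound on its error that is independent of the network and the kinetics. Exactness results for monotone systems [5, 6] concern the case of zero error. The hardness result in [7] concerns flux optimization in which the reactions are part of the input, whereas our reactions are fixed. The idea of turning a relaxation gap into a matching hardness result is best known from constraint satisfaction [8].

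Our contributions are as follows.

- In Section 4, we give the exact worst-case ratio for acyclic pathways whose reactions have one substrate and one product. It depends only on the yields and the objective weights. We also give a linear programming bound for schemes with several substrates or products per reaction.
- In Section 5, we show that it is NP-hard to beat the worst-case ratio of the relaxation in steady state. For pathways, Monod kinetics suffice. For general schemes, we use piecewise linear kinetics and one non-reacting species.

Throughout, the flows are fixed, the objective is a nonnegative linear function of the reaction rates, and the operating constraints involve only the influent. Effluent limits and setpoint tracking are not covered.

In Section 6, we evaluate the ratio for the wastewater model of [1], for reactions with several substrates, and for competing biomasses.

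## 2. Setup

### 2.1. Network modeling

Each tank $i\in\mathcal S$ has volume $V_i>0$, inflow $Q_i^{\rm in}$, and outflow $Q_i^{\rm out}$. The flow from $i$ to $k$ is $Q_{ik}$, and diffusion counts as two equal and opposite flows. Water is conserved:
$$q_i:=Q_i^{\rm in}+\sum_kQ_{ki}=Q_i^{\rm out}+\sum_kQ_{ik}.$$
Let $N_{ik}=Q_{ki}$ for $i\ne k$, and $N_{ii}=-q_i$. Then $-N\mathbf 1=Q^{\rm in}$. We assume that an outflow can be reached from every tank, so that $N$ is invertible and $-N^{-1}\ge0$ [9].

With $m$ species and $r$ reactions, the steady state balance is
$$q_i\xi_i=Q_i^{\rm in}\xi_i^{\rm in}+\sum_kQ_{ki}\xi_k+V_i\kappa T_i,\qquad i\in\mathcal S.\tag{1}$$
Here $\xi_i,\xi_i^{\rm in}\in\mathbb R^m_+$ are the tank and influent concentrations, $T_i\in\mathbb R^r_+$ holds the reaction rates, and $\kappa$ is the stoichiometric matrix, with columns $\kappa_j$.

### 2.2. Microbial growth

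A *scheme* $\Sigma$ consists of $\kappa\in\mathbb Q^{m\times r}$, a vector of benefits $c\in\mathbb Q^r_+$, and a nonempty set $D_j$ of limiting species for each reaction $j$. The set $D_j$ contains every species that $j$ consumes. We assume that mass is not created: $w^\top\kappa\le0$ for some $w>0$.

Rates may also depend on one additional, *passive* species, which is transported but neither consumed nor produced. We write $x$ for its concentration. An example is a biomass that arrives with the influent and grows negligibly.

The kinetics $\phi_{ij}$ of reaction $j$ in tank $i$ are *admissible* if they are a continuous, concave, nonnegative function of $x$ and the species in $D_j$, and vanish whenever a species in $D_j$ is absent. Such a function is nondecreasing, because it is concave and bounded below on the nonnegative orthant. Monod kinetics with constant biomass, Contois kinetics, and their minima and geometric means are admissible.

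The zero function is also admissible. Tanks with different yields or benefits can therefore be modeled by listing every variant of a reaction in $\Sigma$ and switching off those that a tank does not host.

### 2.3. Discretization in time

The implicit Euler model of [1], with step $\Delta$ and periods $n=1,\dots,\tau$, is a special case of (1). Create a tank $(i,n)$ of volume $\Delta V_i$ for each tank and period. Multiply the flows within each period by $\Delta$, and add a flow $V_i$ from $(i,n)$ to $(i,n+1)$. The initial contents enter as influent and the final contents leave as outflow. Under a periodic boundary condition, $(i,\tau)$ instead feeds $(i,1)$.

All of our upper bounds thus hold for every $\Delta$ and $\tau$, with time-varying flows and kinetics.

### 2.4. Objectives

We maximize the benefit
$$\mathcal F(T)=\sum_iV_i\,c^\top T_i.$$
Biogas production has this form. So does pollutant removal. If $\eta$ holds the pollutant weights and $c=-\kappa^\top\eta$, then summing (1) gives
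$$\mathcal F(T)=\sum_iQ_i^{\rm in}\eta^\top\xi_i^{\rm in}-\sum_iQ_i^{\rm out}\eta^\top\xi_i.$$
The assumption $c\ge0$ then says that no reaction increases pollution. In the transient case, pollutant left in the tanks at the end counts as not removed.

### 2.5. Problem statement

Let $\Omega$ be a nonempty polytope of nonnegative influents, including that of the passive species. The problem is
$$\mathcal P:\quad\max\ \mathcal F(T)\quad\text{such that (1),}\quad\xi\ge0,\quad T_i=\phi_i(\xi_i),\quad\xi^{\rm in}\in\Omega.$$
We suppress the argument $x$. Once the influent is fixed, so is $x$ in every tank, and we absorb it into the kinetics.

## 3. Convex relaxation

The relaxation $\mathcal P_{\rm R}$ replaces the growth constraint with
$$0\le T_i\le\phi_i(\xi_i).\tag{2}$$
We impose $T\ge0$ explicitly, as in [4], so that reactions cannot run backward.

A *process* $\Pi$ is a network with admissible kinetics and a fixed influent. A pair $(\xi,T)$ with $\xi\geq0$ that satisfies (1) and (2) is a *relaxed solution*. It is *physical* if $T_i=\phi_i(\xi_i)$ for all $i$.

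**Lemma 1.** *Let $M=\max_iw^\top\xi_i^{\rm in}$. Every relaxed solution satisfies $w^\top\xi_i\le M$ for all $i$, and a physical solution exists.*

*Proof.* Let $\zeta_i=w^\top\xi_i$. By (1), $-N\zeta\le MQ^{\rm in}=-N(M\mathbf 1)$, and hence $\zeta\le M\mathbf 1$.

Let $F_i(\xi)$ be the right side of (1) minus the left side, with $T_i=\phi_i(\xi_i)$. Consider the polytope $\{\xi\ge0:w^\top\xi_i\le M\text{ for all }i\}$. On it, $F_{ia}\ge0$ wherever $\xi_{ia}=0$, and $w^\top F_i\le0$ wherever $w^\top\xi_i=M$. So $F(\xi)$ always lies in the tangent cone. By Brouwer's theorem, the map that projects $\xi+F(\xi)$ onto the polytope has a fixed point. There $F(\xi)$ also lies in the normal cone, and is therefore zero. ∎

Let $B(\Pi)$ and $B_{\rm R}(\Pi)$ be the largest physical and relaxed benefits. The *gap* $\beta(\Sigma)$ is the least $\beta\ge1$ such that $B_{\rm R}(\Pi)\le\beta B(\Pi)$ for every process, or $\infty$ if there is none. When the gap is finite, fixing the influent at an optimum of $\mathcal P_{\rm R}$ shows that
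$$\operatorname{opt}(\mathcal P)\le\operatorname{opt}(\mathcal P_{\rm R})\le\beta(\Sigma)\operatorname{opt}(\mathcal P),\tag{3}$$
and that this influent admits a physical benefit of at least $\operatorname{opt}(\mathcal P)/\beta(\Sigma)$.

## 4. Relaxation gap

We bound the gap with a potential $W(\xi,\tilde\xi)$, which measures the future advantage of a relaxed state $\tilde\xi$ over a physical state $\xi$. The following lemma reduces the analysis of a network to that of one tank.

**Lemma 2.** *Let $W:\mathbb R^m_+\times\mathbb R^m_+\to\mathbb R_+$ be positively homogeneous and subadditive, with $W(\xi,\xi)=0$ for all $\xi$. Suppose that whenever $\phi$ is admissible, $T=\phi(\xi)$, and $0\le\tilde T\le\phi(\tilde\xi)$, we have*
$$W(\xi+t\kappa T,\ \tilde\xi+t\kappa\tilde T)\le W(\xi,\tilde\xi)+t\,c^\top(\beta T-\tilde T)\tag{4}$$
*for all sufficiently small $t>0$. Then $\mathcal F(\tilde T)\le\beta\mathcal F(T)$ for every physical solution $(\xi,T)$ and every relaxed solution $(\tilde\xi,\tilde T)$ of the same process.*

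The arguments on the left of (4) are nonnegative for small $t$, because an absent species is not consumed.

*Proof.* Let $z_i=(\xi_i,\tilde\xi_i)$ and $d_i=(\kappa T_i,\kappa\tilde T_i)$. By (1),
$$\Big(q_i+\frac{V_i}t\Big)z_i=Q_i^{\rm in}(\xi_i^{\rm in},\xi_i^{\rm in})+\sum_kQ_{ki}z_k+\frac{V_i}t(z_i+td_i).$$
Applying $W$, and using (4) with $t$ small, gives
$$q_iW(z_i)\le\sum_kQ_{ki}W(z_k)+V_ic^\top(\beta T_i-\tilde T_i).$$
Summing over the tanks yields $0\le\sum_iQ_i^{\rm out}W(z_i)\le\beta\mathcal F(T)-\mathcal F(\tilde T)$. ∎

### 4.1. Pathways

A scheme is a *pathway* if each reaction $j$ has
$$D_j=\{a_j\},\qquad\kappa_j=-\mathbf e_{a_j}+y_j\mathbf e_{b_j},\qquad y_j>0,$$
and the graph with edges $a_j\to b_j$ is acyclic. Here $\mathbf e_a$ is a unit vector. The graph may branch, merge, and have parallel edges. By-products that limit no reaction can be omitted, and a reaction with no product is given a dummy one.

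Sending one unit of substrate along a path $P=(j_1,\dots,j_\ell)$ earns
$$c(P)=c_{j_1}+y_{j_1}c_{j_2}+\dots+y_{j_1}\cdots y_{j_{\ell-1}}c_{j_\ell}.$$
An empty path consists of a single vertex and earns zero. We call $(P,\tilde P)$ a *dead-end pair* if no reaction of $\tilde P$ consumes the last vertex of $P$. Define
$$\beta^\star=\max\left\{\frac{c(\tilde P)}{c(P)}:\ (P,\tilde P)\text{ is a dead-end pair with a common first vertex}\right\}.\tag{5}$$
In (5), $0/0=1$, and a positive number divided by zero is $\infty$. Two empty paths show that $\beta^\star\ge1$.

**Theorem 1.** *The gap of a pathway is $\beta^\star$. If it is finite, every physical solution of every process $\Pi$ has benefit at least $B_{\rm R}(\Pi)/\beta^\star$.*

*Proof.* We prove the upper bound here. The lower bound follows from Lemma 3 below. Assume that $\beta=\beta^\star$ is finite.

*Parcels.* A parcel $\pi=(a,\nu;\tilde a,\tilde\nu)$ pairs a physical mass $\nu\ge0$ of species $a$ with a relaxed mass $\tilde\nu\ge0$ of species $\tilde a$. Its value is
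$$v(\pi)=\max\ \{\tilde\nu\,c(\tilde P)-\beta\nu\,c(P)\},$$
taken over dead-end pairs in which $P$ starts at $a$ and $\tilde P$ starts at $\tilde a$. Empty paths give $v\ge0$. The value is zero if $\tilde\nu=0$. By (5), it is also zero if $a=\tilde a$ and $\nu=\tilde\nu$.

Reaction $j$ can move a parcel $\pi$ to a parcel $\pi'$ in three ways.

| Move | Condition | $\pi'$ | Upper bound on $v(\pi')-v(\pi)$ |
|---|---|---|---|
| Physical | $a=a_j$ | $(b_j,y_j\nu;\tilde a,\tilde\nu)$ | $\beta c_j\nu$ |
| Joint | $a=\tilde a=a_j$ | $(b_j,y_j\nu;b_j,y_j\tilde\nu)$ | $\beta c_j\nu-c_j\tilde\nu$ |
| Relaxed | $\tilde a=a_j\ne a$ | $(a,\nu;b_j,y_j\tilde\nu)$ | $-c_j\tilde\nu$ |

To verify the bounds, let $(P,\tilde P)$ attain $v(\pi')$. Write $jP$ for $P$ preceded by $j$, so that $c(jP)=c_j+y_jc(P)$. In each case, we exhibit a dead-end pair for $\pi$ that gives the bound.

- For a physical move, use $(jP,\tilde P)$.
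- For a joint move, use $(jP,j\tilde P)$. The last vertex of $P$ is reachable from $b_j$, and so it is not $a_j$.
- For a relaxed move, use $(P,j\tilde P)$ unless $P$ ends at $a_j$. In that case $P$ is a nonempty path from $a$ to $a_j$, so acyclicity implies that $a$ is not on $j\tilde P$. We may then replace $P$ with the empty path at $a$. This does not lower the value, since $c(P)\ge0$.

*The potential.* Let $W(\xi,\tilde\xi)$ be the infimum of $\sum v(\pi)$ over finite families of parcels with
$$\sum\nu\,\mathbf e_a=\xi,\qquad\sum\tilde\nu\,\mathbf e_{\tilde a}=\tilde\xi.$$
This is a kind of optimal transport cost. It is finite, nonnegative, positively homogeneous, and subadditive, and $W(\xi,\xi)=0$. It remains to prove (4).

Take any family representing $(\xi,\tilde\xi)$. Replace each parcel $(a,\nu;a,\tilde\nu)$ that has $\nu>\tilde\nu$ with the two parcels $(a,\tilde\nu;a,\tilde\nu)$ and $(a,\nu-\tilde\nu;b,0)$, for any $b\ne a$. Both have value zero, so the total value does not increase. Let $J_a$ be the total physical mass of the parcels that now have both components at $a$. Then
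$$J_a\le\min\{\xi_a,\tilde\xi_a\}.$$

In the rest of the proof, quotients with zero denominator are zero; their numerators vanish by admissibility. For a reaction $j$ with $a=a_j$, let $\tilde\theta_j=\tilde T_j/\tilde\xi_a$. Since $\phi_j$ is concave, nondecreasing, and zero at zero,
$$\tilde\theta_jJ_a\le\frac{J_a}{\tilde\xi_a}\phi_j(\tilde\xi_a)\le\phi_j(J_a)\le\phi_j(\xi_a)=T_j.$$
Therefore $\theta_j:=(T_j-\tilde\theta_jJ_a)/\xi_a$ lies in $[0,T_j/\xi_a]$.

Let $t>0$ satisfy $t\sum_j(T_j/\xi_{a_j}+\tilde T_j/\tilde\xi_{a_j})\le1$. This condition does not depend on the family. From each parcel $(a,\nu;\tilde a,\tilde\nu)$, detach the following fractions of both masses.

- For each $j$ with $a_j=a$, detach a fraction $t\theta_j$ and apply the physical move.
- For each $j$ with $a_j=\tilde a$, detach a fraction $t\tilde\theta_j$. Apply the joint move if $a=\tilde a$, and the relaxed move otherwise.

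The fractions sum to at most one. In total, reaction $j$ moves the relaxed mass $t\tilde\theta_j\tilde\xi_{a_j}=t\tilde T_j$ and the physical mass $t\theta_j\xi_{a_j}+t\tilde\theta_jJ_{a_j}=tT_j$. The new family thus represents $(\xi+t\kappa T,\tilde\xi+t\kappa\tilde T)$. By the table, its value exceeds that of the old family by at most $t\,c^\top(\beta T-\tilde T)$. Taking the infimum over the old family proves (4), and Lemma 2 applies. ∎

The formula reflects the one advantage of the relaxation: it may decline a reaction. The physical system can be drawn along $P$ and stranded at its end, while the relaxed system waits and follows $\tilde P$. Theorem 1 says that no combination of recirculation, mixing, saturation, and time variation does more damage than this.

### 4.2. General schemes

Write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. The next bound adapts the charging argument used for greedy packing algorithms [10].

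**Theorem 2.** *Suppose that $\beta\ge1$ and $p\in\mathbb R^m_+$ satisfy, for every reaction $j$ and every $a\in D_j$,*
$$-p_a\kappa_{aj}\ge c_j+\sum_bp_b\kappa_{bj}^+,\qquad\sum_bp_b\kappa_{bj}^-\le\beta c_j.\tag{6}$$
*Then $\beta(\Sigma)\le\beta$.*

*Proof.* Let $W=\sum_ap_a(\tilde\xi_a-\xi_a)^+$. For small $t$, the change of $W$ in (4) is
$$t\sum_j(\sigma^\top\kappa_j)(\tilde T_j-T_j),$$
where $\sigma_a\in\{0,p_a\}$, and $\sigma_a=p_a$ whenever $\tilde\xi_a>\xi_a$.

If $\tilde T_j>T_j$, then monotonicity gives $\tilde\xi_a>\xi_a$ for some $a\in D_j$. The first inequality in (6) then gives $\sigma^\top\kappa_j\le-c_j$. If $\tilde T_j\le T_j$, we use $\sigma^\top\kappa_j\ge-\beta c_j$, which follows from the second. In both cases the $j$th summand is at most $c_j(\beta T_j-\tilde T_j)$, so Lemma 2 applies. ∎

The best bound of this form is found by linear programming. It is finite if $c>0$, every reaction consumes all of its limiting species, and the species can be ordered so that the products of each reaction follow its reactants. Indeed, one can then choose the $p_a$ in reverse order, and $\beta$ last.

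## 5. Lower bounds

We now show that the factor in (3) cannot be improved.

**Theorem 3.** *Fix a scheme $\Sigma$ and a number $1\le\gamma<\beta(\Sigma)$.*

*(a) There is a network with a segment of influents such that any convex set containing the corresponding physical triples $(\xi,\xi^{\rm in},T)$ overestimates the benefit by more than a factor $\gamma$ at some influent of the segment.*

*(b) It is NP-hard to approximate the optimal value of $\mathcal P$ in steady state within a factor $\gamma$.*

*Both statements hold with rational piecewise linear kinetics that may depend on the passive species. If $\Sigma$ is a pathway, they also hold with no passive species, on disjoint lines of tanks that each host one Monod reaction with constant biomass.*

The proof uses networks that perform much better under a full load than under a small one. Consider a network with rational data, admissible kinetics, and a rational influent $\xi^{\rm in}$. For a *load* $u\in[0,1]$, let $g(u)$ be the largest physical benefit under the influent $u\xi^{\rm in}$, with the passive species scaled as well. We call the network a *$\gamma$-gadget* if there are positive constants $C$, $g_0$, and $\delta\le1$ such that
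$$g(u)\le Cu\ \text{ on }[0,1],\qquad g(u)\le g_0u\ \text{ on }[0,\delta],\qquad g(1)>\gamma g_0.\tag{7}$$

At load zero, the zero solution is physical. Mixing it with the best physical solution at load one gives a relaxed solution with load $\delta$ and benefit
$$\delta g(1)>\gamma g(\delta).\tag{8}$$
Hence the existence of a $\gamma$-gadget implies that $\beta(\Sigma)>\gamma$.

### 5.1. Monod kinetics

**Lemma 3.** *If $\Sigma$ is a pathway and $1\le\gamma<\beta^\star$, then some line of tanks, each hosting one Monod reaction, is a $\gamma$-gadget.*

*Proof.* Choose a dead-end pair with common first vertex $a$, and a number $g_0$, such that $c(P)<g_0<c(\tilde P)/\gamma$. All flows along the line and all volumes are one, and the influent is $u\mathbf e_a$.

Go through the species in topological order. For each species, first append a tank for the reaction of $P$ that consumes it, if there is one. Then append a tank for the reaction of $\tilde P$ that consumes it, if there is one. With $S$ the substrate concentration and $\Lambda$ a large integer, the kinetics are
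$$\frac{\Lambda S}{1+\Lambda^2S}\ \text{ in the tanks of }P,\qquad\frac{\Lambda S}{1+S}\ \text{ in the tanks of }\tilde P.$$
Each tank has a unique state, given by $S+\phi(S)=S^{\rm up}$, where $S^{\rm up}$ is the concentration it receives. By Lemma 1, all concentrations are $O(u)$, uniformly in $\Lambda$. Since $\phi(S)\le S^{\rm up}$, we have $g(u)\le Cu$ for some $C$.

Both kinetics have slope $\Lambda$ at zero. As $u\to0$, the ratio $g(u)/u$ therefore tends to the benefit $g_\Lambda$ of a unit load when every tank converts the fraction $\Lambda/(1+\Lambda)$ of its substrate. As $\Lambda\to\infty$, this fraction tends to one. Under complete conversion the load follows $P$, because the tank of $P$ comes first at each of its vertices and no tank consumes its last vertex. Thus $g_\Lambda\to c(P)$.

Now let $u=1$. Each tank of $P$ converts at most $1/\Lambda$. In each tank of $\tilde P$, the inequality $\Lambda S/(1+S)\le S^{\rm up}$ shows that only $O(1/\Lambda)$ is left unconverted. Thus $g(1)\to c(\tilde P)$.

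Fix $\Lambda$ with $g_\Lambda<g_0$ and $g(1)>\gamma g_0$. Then (7) holds for small $\delta$. ∎

Together with (8), this completes the proof of Theorem 1.

### 5.2. Piecewise linear kinetics

For a general scheme we have no formula for the gap, but any process that exhibits it can be turned into a gadget. We use the perspective of the kinetics, the operation that turns Monod growth into Contois growth [2].

**Lemma 4.** *If $1\le\gamma<\beta(\Sigma)$, there is a $\gamma$-gadget with rational piecewise linear kinetics.*

*Proof.* Take a process $\Pi$ with $B_{\rm R}(\Pi)>\gamma B(\Pi)$, and absorb its passive species into the kinetics. We first make its data rational.

The value $B$ is upper semicontinuous under perturbations of the flows, volumes, and influents, and under uniform perturbations of the kinetics on a large box. This is because physical solutions of nearby processes stay in a fixed box by Lemma 1, and their limit points are physical solutions of $\Pi$.

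Raise all influent concentrations slightly, so that they are positive. Feasible relaxed rates remain feasible because the concentrations increase. Hence $B_{\rm R}>\gamma B$ still holds, and $T=0$ now gives positive concentrations.

Let $\mathcal A$ be the set of pairs $(i,j)$ with $\phi_{ij}\not\equiv0$. By concavity, these kinetics are positive on the open orthant. Call a relaxed solution *strict* if $\xi>0$ and $0<T_{ij}<\phi_{ij}(\xi_i)$ on $\mathcal A$. Small constant rates on $\mathcal A$ give a strict solution. Mixing it with an optimal one gives a strict solution $(\tilde\xi,\tilde T)$ with
$$\mathcal F(\tilde T)>\gamma B(\Pi).\tag{9}$$

Strictness and (9) survive small perturbations of the data and of the rates on $\mathcal A$, with $\tilde\xi$ recomputed from (1). We may therefore take the volumes, influents, and $\tilde T$ to be rational. The same holds for the nonzero flows, since water conservation is a rational linear system.

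We may also replace each nonzero kinetics with a function
$$\phi_{ij}(\xi)=\min_\ell\Big(\alpha_{\ell0}+\sum_{a\in D_j}\alpha_{\ell a}\xi_a\Big)$$
that has finitely many pieces and nonnegative rational coefficients, with a piece $\Lambda\xi_a$ for each $a\in D_j$. To see this, note that the original function is the infimum of its supporting affine functions at positive rational points, and these have nonnegative coefficients. By Dini's theorem, finitely many give a uniform approximation on the box. The original function vanishes when a limiting species is absent, so by the same theorem the error from the pieces $\Lambda\xi_a$ tends uniformly to zero as $\Lambda\to\infty$. Finally, round the coefficients. We keep the name $\Pi$ for the resulting process.

The gadget has the network and influent of $\Pi$, with $x^{\rm in}=1$ at every inlet. Its kinetics are zero outside $\mathcal A$, and on $\mathcal A$ they are the admissible functions
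$$\psi_{ij}(\xi,x)=\min\Big\{\tilde T_{ij},\ \min_\ell\Big(\alpha_{\ell0}x+\sum_{a\in D_j}\alpha_{\ell a}\xi_a\Big)\Big\}.$$
At load $u>0$, we have $x=u$ in every tank. Dividing a physical solution of the gadget by $u$ gives a solution of (1) for $\Pi$ with
$$T_{ij}=\min\{\tilde T_{ij}/u,\ \phi_{ij}(\xi_i)\}.$$
This is a relaxed solution of $\Pi$, so $g(u)\le uB_{\rm R}(\Pi)$. For small $u$, Lemma 1 shows that the first term of the minimum is inactive on $\mathcal A$. The solution is then physical, so $g(u)\le uB(\Pi)$. Lemma 1 also gives $g(0)=0$.

At load one, $(\tilde\xi,\tilde T)$ is a physical solution of the gadget, so $g(1)\ge\mathcal F(\tilde T)$. By (9), we can choose $g_0$ strictly between $B(\Pi)$ and $\mathcal F(\tilde T)/\gamma$, which gives (7). ∎

### 5.3. Hardness

A Label Cover instance is a bipartite graph with edge set $E$ and a map $f_e:\{1,\dots,L\}\to\{1,\dots,L\}$ on each edge. A labeling of the vertices satisfies $e$ if $f_e$ sends the label of its left end to the label of its right end.

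We use the following consequence of the PCP and parallel repetition theorems [11, 12]. For every $\varepsilon>0$, there is an $L$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than $\varepsilon|E|$ edges.

*Proof of Theorem 3.* Take a $\gamma$-gadget from Lemma 3 or Lemma 4. Part (a) follows from (8), because the point constructed there is a convex combination of two physical triples.

For part (b), fix $\varepsilon>0$ such that
$$g(1)>\gamma(g_0+C\varepsilon/\delta).\tag{10}$$
Given a Label Cover instance, create a separate copy of the gadget for each edge $e$ and label $l$, with load $u_{el}\ge0$. Define $\Omega$ by the standard linear relaxation of Label Cover:

- $\sum_lu_{el}=1$ for each edge $e$;
- $u_{el}=u_{e'l}$ for all $l$, if $e$ and $e'$ share their left end;
- $\sum_{l:f_e(l)=l'}u_{el}=\sum_{l:f_{e'}(l)=l'}u_{e'l}$ for all $l'$, if $e$ and $e'$ share their right end.

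The gadget and $L$ are fixed, so the construction takes polynomial time.

If a labeling satisfies every edge, let $u_{el}=1$ when $l$ labels the left end of $e$, and $u_{el}=0$ otherwise. This is feasible, so
$$\operatorname{opt}(\mathcal P)\ge|E|\,g(1).$$
In particular, if $\Omega$ is empty, which linear programming detects, the instance is not fully satisfiable.

Now suppose that no labeling satisfies more than $\varepsilon|E|$ edges, and let $u$ be feasible. The constraints define a distribution of labels at every vertex. Draw the labels independently. Given that the left end of $e$ receives $l$, the right end receives $f_e(l)$ with probability at least $u_{el}$. The expected number of satisfied edges is thus at least $\sum_{e,l}u_{el}^2$, and so
$$\sum_{e,l}u_{el}^2\le\varepsilon|E|.$$
By (7), $g(u)\le g_0u+(C/\delta)u^2$ on $[0,1]$. Summing over the copies gives
$$\operatorname{opt}(\mathcal P)\le|E|(g_0+C\varepsilon/\delta).$$
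By (10), the two cases differ by a factor greater than $\gamma$. ∎

Using the first family of constraints, each of the others can be rewritten to say that a group of plants shares one unit of load. The constraints are therefore of the same kind as the sewage allocation constraints in [1].

Part (a) rules out underestimators that are valid over the whole range of loads, however many are added. Part (b) also covers methods that adapt to $\Omega$, as long as they run in polynomial time.

## 6. Examples

### 6.1. Wastewater treatment

The model of three Paris plants in Section 5.2 of [1] is the pathway
$$\mathrm{BOD}\to\varnothing,\qquad\mathrm{NH}_4^+\to\mathrm{NO}_2^-\to\mathrm{NO}_3^-\to\varnothing.$$
The four pollutants have weights $2$, $2$, $0.3$, and $0.1$. Across the plants, the yields of nitrite are $1/0.28$, $1/0.25$, and $1/0.27$, and those of nitrate are $1/0.68$, $1/0.64$, and $1/0.70$. The benefit of a path is the weight of its first vertex, minus the weight of its last vertex times the product of its yields.

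In a dead-end pair with a common first vertex, $P$ goes at least as far as $\tilde P$. Since $c\ge0$, it suffices in (5) to compare paths with the same ends. Paths ending at $\varnothing$ give the ratio one. The others give the following.

| Ends | Largest ratio |
|---|---|
| $\mathrm{NH}_4^+$, $\mathrm{NO}_2^-$ | $(2-0.3/0.28)/(2-0.3/0.25)=65/56\approx1.161$ |
| $\mathrm{NO}_2^-$, $\mathrm{NO}_3^-$ | $(0.3-0.1/0.70)/(0.3-0.1/0.64)\approx1.093$ |
| $\mathrm{NH}_4^+$, $\mathrm{NO}_3^-$ | $(2-0.1/0.196)/(2-0.1/0.16)\approx1.083$ |

The gap is therefore $65/56$. In any network of tanks with these yields, over any horizon and without effluent limits, the allocation found by the SOCP achieves at least $56/65\approx86\%$ of the optimal removal. Guaranteeing any larger fraction over all such networks and Monod parameters is NP-hard.

Suppose that we add the direct removal of nitrite, $\mathrm{NO}_2^-\to\varnothing$. The worst pair now starts at nitrite, with $P$ ending at nitrate and $\tilde P$ the new reaction. The gap rises to $0.3/(0.3-0.1/0.64)=48/23$.

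### 6.2. Reactions with several substrates

Suppose that every reaction consumes one unit of each of its at most $k$ limiting species, has no products, and has benefit one. Theorem 2 with $p=\mathbf 1$ gives $\beta(\Sigma)\le k$.

This is attained when there are $k$ substrates, one reaction that consumes all of them, and one further reaction for each substrate alone. Feed one unit of each substrate to two tanks in series, with unit flows and volumes. The first tank hosts the joint reaction at rate $\Lambda\min_a\xi_a$, and the second hosts the others at rates $\Lambda\xi_a$.

The physical benefit is at most $1+k/(1+\Lambda)$. The relaxation can skip the first tank and earn $k\Lambda/(1+\Lambda)$. Letting $\Lambda\to\infty$ shows that the gap is exactly $k$.

### 6.3. Competing biomasses

Let reaction $j\in\{1,2\}$ convert a substrate $S$ to a biomass $X_j$, with unit yield, unit benefit, and $D_j=\{S,X_j\}$. Let $H(S,X)=SX/(S+X)$ be the Contois function, and let $0<\epsilon<1$. We use two tanks of unit volume.

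The first tank has unit inflow with $(S,X_1,X_2)=(1,1,\epsilon^2)$, and kinetics $\epsilon^{-2}H(S,X_1)$ and $2H(S,X_2)$. The second receives the flow from the first, together with a unit inflow of substrate at concentration $Z$. It hosts only reaction 2, at rate $(2-\epsilon)H(S,X_2)$.

Consider a physical solution. In the first tank, $X_1\ge1\ge S$ and the rates sum to at most one. Hence $\epsilon^{-2}S/2\le1$, and so $X_2\le\epsilon^2+2S\le5\epsilon^2$. In the second tank, $2X_2\le5\epsilon^2+(2-\epsilon)X_2$, so that $X_2\le5\epsilon$. The total benefit is at most $1+10\epsilon$, whatever the value of $Z$.

The relaxation can use the rates $(0,1/2)$ in the first tank and $1/(2\epsilon)$ in the second. The second tank then has $X_2\ge(1+\epsilon)/(4\epsilon)$, so $(2-\epsilon)X_2>1/(2\epsilon)$. Since $H(S,X_2)\to X_2$ as $S\to\infty$, these rates are feasible for large $Z$.

The gap is therefore infinite, even though the two reactions have the same yield and benefit. By Theorem 3, this scheme with piecewise linear kinetics admits no polynomial-time constant factor approximation unless P = NP.

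## 7. Conclusion

For influent allocation with a nonnegative linear benefit, the worst-case ratio of the relaxation in [1] is the threshold beyond which approximation is NP-hard. For pathways, the ratio is given by (5), and hardness holds with Monod kinetics.

Two questions remain open. We have only an upper bound on the gap of acyclic schemes in which a reaction has several limiting products. We also do not know whether Monod kinetics alone make the gap of such schemes NP-hard to beat.

## References

[1] J. A. Taylor, A. Rapaport, D. Dochain, Convex optimization of bioprocesses, IEEE Transactions on Automatic Control 67 (2022) 4932–4938. Section numbers refer to arXiv:2107.01843.

[2] J. A. Taylor, A. Rapaport, Second-order cone optimization of the gradostat, Computers & Chemical Engineering 151 (2021) 107347.

[3] S. Tan, A. Rapaport, D. Dochain, P. Vanrolleghem, E. Passeport, J. A. Taylor, Predictive control of flow rates and concentrations in sewage transport and treatment systems, Journal of Process Control 147 (2025) 103386.

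[4] J. A. Taylor, Convex pollution control of wastewater treatment systems, arXiv:2510.03918 (2025).

[5] A. Rantzer, B. Bernhardsson, Control of convex-monotone systems, IEEE Conference on Decision and Control (2014).

[6] M. Schmitt, J. Lygeros, An exact convex relaxation of the freeway network control problem with controlled merging junctions, arXiv:1710.09216 (2017).

[7] J. L. Andersen, C. Flamm, D. Merkle, P. F. Stadler, Maximizing output and recognizing autocatalysis in chemical reaction networks is NP-complete, arXiv:1110.6051 (2011).

[8] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, ACM Symposium on Theory of Computing (2008) 245–254.

[9] J. A. Jacquez, C. P. Simon, Qualitative theory of compartmental systems, SIAM Review 35 (1993) 43–79.

[10] B. Korte, D. Hausmann, An analysis of the greedy heuristic for independence systems, Annals of Discrete Mathematics 2 (1978) 65–74.

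[11] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998) 501–555.

[12] R. Raz, A parallel repetition theorem, SIAM Journal on Computing 27 (1998) 763–803.
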